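# A Short Convergence Proof for the Modified Relaxed CQ Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhao and Hou introduced a relaxed CQ algorithm with a dual variable for the split feasibility problem. They proved its weak convergence and the strong convergence of a viscosity variant. We give a short, self-contained proof of both theorems in their setting: a consistent problem in real Hilbert spaces, level sets of convex functions whose subdifferentials are bounded on bounded sets, and step sizes eventually bounded away from the ends of $(0,2/\|A\|^2)$. The proof treats the dual variable as an error in a relaxed projection and uses only its size. It covers every parameter $0<\lambda<4/3$, in place of $0<\lambda\le1$ in the weak theorem and $0<\lambda<1$ in the strong one. It also covers every contraction constant $\rho<1$, in place of $\rho<1/\sqrt2$. Weak convergence can fail at $\lambda=4/3$.

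**Keywords:** split feasibility problem; relaxed CQ algorithm; viscosity approximation; Hilbert space

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator with adjoint $A^*$. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Phi=\{u\in C: Au\in Q\}.$$
We assume throughout that $\Phi\neq\emptyset$.

Byrne's CQ algorithm [2] requires the projections onto $C$ and $Q$, which may be expensive. For level sets of convex functions, Yang [3] followed an idea of Fukushima [4] and replaced these sets by half-spaces $C_n\supseteq C$ and $Q_n\supseteq Q$:
$$u_{n+1}=P_{C_n}\big(u_n-\mu A^*(I-P_{Q_n})Au_n\big).$$
Xu [5] proved weak convergence of this method in Hilbert spaces.

Wang, Zhao and Hou [6] combined it with the primal-dual scheme of Chen, Huang and Zhang [7]. Their iteration has a dual variable $e_n$ and a parameter $\lambda$, and they proved weak convergence for $0<\lambda\le1$ [6, Theorem 1]. After adding Moudafi's viscosity step [8] with a $\rho$-contraction, they proved strong convergence for $0<\lambda<1$ and $\rho<1/\sqrt2$ [6, Theorem 2]. We know of no other proofs of these two theorems.

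Our starting point is that the two halves of the iteration are instances of one operation, a relaxed projection with an error. The error is zero in the first half and has norm $|1-\lambda|\|e_n\|$ in the second. One estimate, applied twice, gives a decrease in distance that controls every residual of the step. Weak convergence then takes a few lines, and strong convergence follows from a single scalar recursion with no auxiliary lemma on sequences. The larger saving over [6] is in the strong theorem.

Several ingredients are due to others. Weighted norms on primal-dual pairs are used in [6,7], with a different weight. The passage from half-spaces to level sets follows [3–5], and the uniqueness argument for weak cluster points is Opial's [9]. The threshold $4/3$ was established by Li and Yan [10] for the scheme of [7], in which the functions do not change with $n$. Aoyama and Kohsaka [11] proved a general viscosity theorem for sequences of quasinonexpansive mappings, under hypotheses of the kind verified in Lemma 2 below. Keeping the residual and the inner-product term in the same recursion is also a known device for split problems, which we associate with Wang and Xu [12]. No convergence result from these papers is assumed here.

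Section 2 contains the basic estimate. Sections 3 and 4 prove weak and strong convergence, and Section 5 treats the endpoint $\lambda=4/3$.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The projection $P_Kx$ of $x$ onto a nonempty closed convex set $K$ is the unique point of $K$ such that
$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad(y\in K).\tag{1}$$

Besides Equation (1) and Banach's contraction principle, we use three textbook facts about Hilbert spaces [13]. Bounded sequences have weakly convergent subsequences. Weakly convergent sequences are bounded. Lower semicontinuous convex functions are weakly lower semicontinuous.

**Lemma 1.** *Let $L$ be a bounded linear operator from $H_1$ to a real Hilbert space $H$. Let $K\subseteq H$ be closed and convex, let $Lp\in K$, and let $\tau>0$. For $u\in H_1$ and $d\in H$, put $g=(I-P_K)(Lu+d)$. Then*
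$$\|u-\tau L^*g-p\|^2\le\|u-p\|^2-\tau(2-\tau\|L\|^2)\|g\|^2+2\tau\|d\|\|g\|.$$

**Proof.** Equation (1) gives $\langle g,Lu+d-g-Lp\rangle\ge0$, so $\langle L^*g,u-p\rangle\ge\|g\|^2-\|d\|\|g\|$. Expand the square and use $\|L^*g\|\le\|L\|\|g\|$. □

## 3. Weak Convergence Theorem

The standing assumptions are those of [6]. The sets are
$$C=\{u\in H_1:c(u)\le0\},\qquad Q=\{v\in H_2:q(v)\le0\},$$
where $c$ and $q$ are real-valued, convex and lower semicontinuous. Their subdifferentials are everywhere nonempty and are bounded on bounded sets. The step sizes satisfy
$$0<\mu_n\le\frac2{\|A\|^2},\qquad 0<\liminf_{n\to\infty}\mu_n\le\limsup_{n\to\infty}\mu_n<\frac2{\|A\|^2}.\tag{2}$$

Given $x_n=(e_n,u_n)\in H_1\times H_1$, choose $\xi_n\in\partial c(u_n)$ and $\eta_n\in\partial q(Au_n)$, and put
$$C_n=\{u:c(u_n)+\langle\xi_n,u-u_n\rangle\le0\},\qquad Q_n=\{v:q(Au_n)+\langle\eta_n,v-Au_n\rangle\le0\}.$$
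The subgradient inequality gives $C\subseteq C_n$ and $Q\subseteq Q_n$. Define $\bar x_n=(\bar e_n,\bar u_n)$ by
$$\begin{aligned}
b_n&=(I-P_{Q_n})Au_n, &\qquad t_n&=u_n-\mu_nA^*b_n,\\
\bar e_n&=(I-P_{C_n})\big(t_n+(1-\lambda)e_n\big), & \bar u_n&=t_n-\lambda\bar e_n.
\end{aligned}\tag{3}$$

**Algorithm 1** ([6])**.** *Choose any $x_0\in H_1\times H_1$ and set $x_{n+1}=\bar x_n$ for $n\ge0$.*

For $0<\lambda<4/3$, both constants
$$\theta=\frac{\lambda(2-\lambda)}2,\qquad \sigma=\theta-\lambda|1-\lambda|=\frac\lambda2\min\{\lambda,\,4-3\lambda\}$$
are positive. From now on, $H_1\times H_1$ carries the Hilbert norm $\|(e,u)\|^2=\theta\|e\|^2+\|u\|^2$ and the corresponding inner product. Put
$$S=\{0\}\times\Phi,\qquad \gamma_n=\mu_n(2-\mu_n\|A\|^2),\qquad r_n=\gamma_n\|b_n\|^2+\sigma\big(\|e_n\|^2+\|\bar e_n\|^2\big).$$
By Equation (2), $\gamma_n\ge0$ and $\liminf\gamma_n>0$.

The next lemma holds for an arbitrary sequence $\{x_n\}$, so it serves both algorithms.

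**Lemma 2.** *Under the standing assumptions, let $0<\lambda<4/3$ and let $\bar x_n$ be obtained from $x_n$ by Equation (3).*

*(a) For every $z\in S$, we have $\|\bar x_n-z\|^2\le\|x_n-z\|^2-r_n$.*

*(b) If $r_n\to0$ and $x_n\rightharpoonup z$ along a subsequence, then $z\in S$ and $\bar x_n\rightharpoonup z$ along that subsequence.*

**Proof.** (a) Write $z=(0,p)$, so that $Ap\in Q_n$ and $p\in C_n$. Apply Lemma 1 to the two lines of Equation (3), first with $(L,\tau,d)=(A,\mu_n,0)$ and then with $(L,\tau,d)=(I,\lambda,(1-\lambda)e_n)$:
$$\begin{aligned}
\|t_n-p\|^2&\le\|u_n-p\|^2-\gamma_n\|b_n\|^2,\\
\|\bar u_n-p\|^2&\le\|t_n-p\|^2-2\theta\|\bar e_n\|^2+2\lambda|1-\lambda|\|e_n\|\|\bar e_n\|.
\end{aligned}$$
The last term is at most $(\theta-\sigma)(\|e_n\|^2+\|\bar e_n\|^2)$. Adding the two inequalities gives (a).

(b) All limits are taken along the subsequence. Since $r_n\to0$, the vectors $b_n$, $e_n$ and $\bar e_n$ tend to zero. Hence $z=(0,u)$ for some $u$, and Equation (3) gives $t_n-u_n\to0$ and $\bar x_n-x_n\to0$.

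The points $t_n+(1-\lambda)e_n-\bar e_n$ and $Au_n-b_n$ are projections onto $C_n$ and $Q_n$, respectively. By the definition of these sets,
$$c(u_n)\le\langle\xi_n,\;u_n-t_n-(1-\lambda)e_n+\bar e_n\rangle,\qquad q(Au_n)\le\langle\eta_n,b_n\rangle.$$
The subgradients are bounded along the subsequence, so both right-hand sides tend to zero. Since $u_n\rightharpoonup u$ and $Au_n\rightharpoonup Au$, weak lower semicontinuity gives $c(u)\le0$ and $q(Au)\le0$. □

**Theorem 1.** *Under the standing assumptions, let $0<\lambda<4/3$. Then the sequence generated by Algorithm 1 satisfies $e_n\to0$ and $u_n\rightharpoonup u^*$ for some $u^*\in\Phi$. In particular, $(e_n,u_n)\rightharpoonup(0,u^*)$.*

**Proof.** By Lemma 2(a), $\|x_n-z\|$ is nonincreasing for each $z\in S$, and $\sum r_n<\infty$. Thus $\{x_n\}$ is bounded and $e_n\to0$. By Lemma 2(b), all weak cluster points lie in $S$. If $z$ and $z'$ are two of them, then
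$$2\langle x_n,z'-z\rangle=\|x_n-z\|^2-\|x_n-z'\|^2+\|z'\|^2-\|z\|^2$$
converges. Therefore $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. So $\{x_n\}$ converges weakly to a point of $S$. □

**Remark 1.** Theorem 1 contains [6, Theorem 1]. The proof there uses the weight $\lambda$ and rewrites the cross term exactly, which produces the term $\lambda(1-\lambda)\|\bar e_n-e_n\|^2$. That term vanishes at $\lambda=1$ and is nonpositive beyond it. The weight $\theta$ shares the decrease equally between $e_n$ and $\bar e_n$, so Lemma 2 can be reused unchanged in the next section.

## 4. Strong Convergence Theorem

Let $h:H_1\to H_1$ be a $\rho$-contraction, that is, a $\rho$-Lipschitz mapping with $0\le\rho<1$. Then $F(e,u)=(h(e),h(u))$ is a $\rho$-contraction of $H_1\times H_1$.

**Algorithm 2** ([6])**.** *Choose any $x_0\in H_1\times H_1$ and $\{\beta_n\}\subseteq[0,1]$. With $\bar x_n$ given by Equation (3), set*
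$$x_{n+1}=\beta_nF(x_n)+(1-\beta_n)\bar x_n\qquad(n\ge0).$$

**Theorem 2.** *In addition to the standing assumptions of Section 3, suppose that*

*(i) $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(ii) $0\le\rho<1$ and $0<\lambda<4/3$.*

*Then the sequence $(e_n,u_n)$ generated by Algorithm 2 converges in norm to $(0,u^*)$, where $u^*$ is the unique point of $\Phi$ such that*
$$\langle(I-h)u^*,u-u^*\rangle\ge0\qquad(u\in\Phi).\tag{4}$$

**Proof.** The set $\Phi$ is closed and convex. By Equation (1), Equation (4) says that $u^*$ is a fixed point of the contraction $P_\Phi\circ h$, so $u^*$ exists and is unique. Put
$$x^*=(0,u^*),\qquad w=F(x^*)-x^*,\qquad\kappa=1-\rho,\qquad s_n=\|x_n-x^*\|^2.$$
For $z\in S$, the first component of $z-x^*$ is zero, so Equation (4) gives
$$\langle w,z-x^*\rangle\le0\qquad(z\in S).\tag{5}$$
Write the iteration as
$$x_{n+1}-x^*-\beta_nw=\beta_n\big(F(x_n)-F(x^*)\big)+(1-\beta_n)(\bar x_n-x^*).\tag{6}$$

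First, take norms in Equation (6). Lemma 2(a) gives
$$\|x_{n+1}-x^*\|\le(1-\kappa\beta_n)\|x_n-x^*\|+\beta_n\|w\|.$$
By induction, $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|w\|/\kappa\}$. Hence $x_n$, $\bar x_n$ and $F(x_n)$ are bounded, and $x_{n+1}-\bar x_n=\beta_n(F(x_n)-\bar x_n)\to0$.

Next, take squared norms in Equation (6). The left-hand side is at least $s_{n+1}-2\beta_n\langle w,x_{n+1}-x^*\rangle$. By convexity and Lemma 2(a), the right-hand side is at most $\beta_n\rho^2s_n+(1-\beta_n)(s_n-r_n)$. Since $\rho^2\le\rho$,
$$s_{n+1}\le(1-\kappa\beta_n)s_n+\delta_n,\qquad\text{where }\ \delta_n=2\beta_n\langle w,x_{n+1}-x^*\rangle-(1-\beta_n)r_n.\tag{7}$$

Fix $\varepsilon>0$, and suppose that $\delta_n>\kappa\varepsilon\beta_n$ for infinitely many $n$. For these $n$, we have $\beta_n>0$ and
$$(1-\beta_n)r_n<2\beta_n\langle w,x_{n+1}-x^*\rangle,\qquad 2\langle w,x_{n+1}-x^*\rangle>\kappa\varepsilon.$$
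As $\{x_n\}$ is bounded and $\beta_n\to0$, the first inequality shows that $r_n\to0$ along these indices. Pass to a further subsequence on which $x_n\rightharpoonup z$. Lemma 2(b) gives $z\in S$ and $\bar x_n\rightharpoonup z$, so also $x_{n+1}\rightharpoonup z$. The second inequality then yields $2\langle w,z-x^*\rangle\ge\kappa\varepsilon$, which contradicts Equation (5).

Thus $\delta_n\le\kappa\varepsilon\beta_n$ for all $n$ from some $N$ on, and Equation (7) gives
$$s_{n+1}-\varepsilon\le(1-\kappa\beta_n)(s_n-\varepsilon)\qquad(n\ge N).$$
The factors $1-\kappa\beta_n$ lie in $[0,1]$, and $\prod_{n\ge N}(1-\kappa\beta_n)=0$ by (i). Hence $\limsup s_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

**Remark 2.** Theorem 2 contains [6, Theorem 2]. Equations (6) and (7) replace the componentwise expansions and the three recursions in [6, Equations (45)–(51)], and the lemma of He and Yang [14] used there is not needed. The restriction $\rho<1/\sqrt2$ in [6] comes from proving boundedness with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. The triangle inequality for pairs avoids this loss.

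## 5. An Example at the Endpoint

**Example 1.** Let $H_1=H_2=\mathbb R$, $A=I$, $c(u)=|u|$, $q(v)=v-2$ and $\mu_n=1$. The standing assumptions hold, with $\Phi=\{0\}$.

Run Algorithm 1 with $\lambda=4/3$ from $(e_0,u_0)=(-3,2)$. Here $Q_n=(-\infty,2]$, so $t_n=u_n$ whenever $u_n=\pm2$. Since $C_0=(-\infty,0]$ and $t_0+(1-\lambda)e_0=3$, we get $(e_1,u_1)=(3,-2)$. Then $C_1=[0,\infty)$ and $t_1+(1-\lambda)e_1=-3$, so $(e_2,u_2)=(-3,2)$.

The sequence has period two, so Theorem 1 does not extend to $\lambda=4/3$.
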